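\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\logit}{\mathrm{logit}}
\newcommand{\Ind}[1]{\mathbb{I}\{#1\}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\title{The role of the two-by-two table in estimating\\ the geometric odds ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Case-control data determine the geometric mean of the conditional odds ratios once the population outcome rate is specified. Coston and Kennedy (2022) proposed an estimator of this quantity, proved that its error is second order in the nuisance errors, and showed that it attains the nonparametric efficiency bound. We give a simpler proof of these results by working with the conditional two-by-two table of treatment and outcome. The estimator's correction term is built from a signed reciprocal cell probability. Its conditional bias is therefore one explicit integral, in which both the length of the interval and the integrand are first-order errors. The same observation gives the influence function and its variance, because exponential tilting changes the log odds exactly linearly. The argument requires no von Mises expansion, no second derivatives, and no expansion in the estimated case fraction.
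\end{abstract}

\section{Introduction}

A case-control study recruits subjects according to their outcome. This distorts most measures of effect, but it preserves the conditional odds ratio \citep{cornfield}. When that ratio varies with covariates, one way to summarize it is by its geometric mean over the population. \citet{ck} showed that this summary is collapsible and developed its estimation theory under outcome-dependent sampling.

Their main theorem (Theorem 6.1) expresses the error of a debiased estimator as a sample average plus products of nuisance errors. Combined with their efficiency bound (Theorem 5.2), it shows that the geometric odds ratio can be estimated efficiently using nonparametric regressions. The proofs have several layers. A candidate influence function is first checked through a second-order von Mises expansion. The estimation error is then split into three terms, which are handled using that expansion, a further expansion in the estimated case fraction, and a lemma of \citet{kbg}. For the bound, pathwise differentiability comes from a lemma of \citet{kbw}, and the variance from a series of residual moment identities.

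Closely related results are available for averages of the log odds ratio. \citet{jl21} derived the efficient influence function of the average within each outcome group by a tangent space calculation in the style of \citet{hahn}. \citet{jl23} treated the unconditional average, and obtained asymptotic normality by checking Neyman orthogonality and applying the general theorems of \citet{dml}. More recently, \citet{ge} decomposed the conditional bias of the corresponding pseudo-outcome into cross products and a second-order Taylor remainder.

The tools we use are classical. The sum of reciprocal cell probabilities is the variance formula of \citet{woolf}. Signed inverse probability weights appear in semiparametric work on interactions and odds ratio models \citep{vvtr,ttrr}, and Lemma~\ref{lem:table} is a Riesz representation of the kind used by \citet{newey}. Exponential tilts are standard submodels, and conditioning on the training data is the usual sample-splitting argument \citep{dml,kbg}.

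Our contribution is a shorter route to the theorems of Coston and Kennedy, for the same estimator and under the same conditions. After fixing notation (Section~\ref{sec:setting}), we record a one-line identity for the two-by-two table (Section~\ref{sec:table}). Applied to a score, it gives the efficiency bound (Section~\ref{sec:efficiency}). Applied to the ratio of the true table to the fitted table, it gives the main theorem (Section~\ref{sec:estimation}). These two proofs can be read independently. The Appendix recovers the auxiliary expansions of the original paper as consequences.

\section{Problem setting}\label{sec:setting}

An observation $Z=(X,A,Y)$ consists of covariates $X\in\mathbb{R}^d$, a binary treatment $A$, and a binary outcome $Y$. The population law $P$ and the sampling law $Q$ share the conditional distribution of $(X,A)$ given $Y$. Their outcome rates $\rho=P(Y=1)$ and $\omega=Q(Y=1)$ lie in $(0,1)$ and may differ. The data $Z_1,\dots,Z_n$ are independent draws from $Q$, as in the Bernoulli sampling model of \citet{brw}. The nuisance functions are
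\begin{align*}
\mu_a(x)&:=Q(Y=1\mid X=x,A=a),\\
\pi_a(x)&:=Q(A=a\mid X=x),\\
\eta(x)&:=Q(Y=1\mid X=x),
\end{align*}
with $\pi_a>0$ and $0<\mu_a<1$. Put $\ell_a:=\logit(\mu_a)$ and $I_y:=\Ind{Y=y}$. We write $\eta_1=\eta$ and $\eta_0=1-\eta$, and use the same convention for $\rho$, $\omega$, and estimates of $\eta$ and $\omega$.

\begin{definition}[Geometric odds ratio]
For $a,y\in\{0,1\}$ and a given outcome rate $\rho$, let
\[
\psi_{a,y}:=\E[\ell_a(X)\mid Y=y],\qquad
\gamma:=\exp\Big(\sum_{y=0}^1\rho_y(\psi_{1,y}-\psi_{0,y})\Big).
\]
\end{definition}

By Bayes' rule, $\ell_a(X)$ differs from $\logit\,P(Y=1\mid X,A=a)$ by the constant $\logit(\omega)-\logit(\rho)$. Under consistency, ignorability, and overlap, $\ell_1-\ell_0$ is thus the logarithm of the conditional causal odds ratio, and $\gamma$ is the geometric mean of that ratio under $P$. The causal assumptions serve only to give $\gamma$ this interpretation.

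\paragraph{Miscellaneous notation}
All moments are under $Q$, and we often suppress the arguments $X$ and $Z$. We write $Q_nf$ for the sample mean of $f$ and $Qf$ for its integral. The integral $Qf$, the $L_2(Q)$ norm $\norm{f}$, and $\E[f\mid X]$ treat any estimates inside $f$ as fixed. \citet{ck} use the $L_2(P)$ norm, which is equivalent because $dP/dQ=\rho_Y/\omega_Y$ is positive and takes at most two values.

\section{On the two-by-two table}\label{sec:table}

Let $q(x,a,k):=Q(A=a,Y=k\mid X=x)$. Row $a$ of this table has entries $q(x,a,1)=\pi_a\mu_a$ and $q(x,a,0)=\pi_a(1-\mu_a)$. Define the difference along that row and the weighted residual by
\[
\Delta_af(x):=f(x,a,1)-f(x,a,0),\qquad
W_a:=\frac{\Ind{A=a}(Y-\mu_a)}{\pi_a\mu_a(1-\mu_a)}.
\]

\begin{lemma}\label{lem:table}
We have
\begin{equation}\label{eq:table}
\ell_a=\Delta_a\log q,\qquad W_a=\frac{\Ind{A=a}(2Y-1)}{q(Z)},
\end{equation}
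and every measurable $f$ satisfies
\begin{equation}\label{eq:key}
\E[W_af(Z)\mid X]=\Delta_af(X).
\end{equation}
\end{lemma}

\begin{proof}
For \eqref{eq:table}, substitute the two entries of row $a$. The left side of \eqref{eq:key} is then the finite sum $\sum_k q(X,a,k)\,(2k-1)f(X,a,k)/q(X,a,k)$, in which $q$ cancels.
\end{proof}

Both theorems below concern the functions
\begin{equation}\label{eq:phi}
\phi_{a,y}:=\frac{I_y\ell_a+\eta_yW_a}{\omega_y},\qquad
\varphi_{a,y}:=\phi_{a,y}-\frac{I_y\psi_{a,y}}{\omega_y}.
\end{equation}
Taking $f=1$ in \eqref{eq:key} gives $\E[W_a\mid X]=0$, so $Q\phi_{a,y}=\psi_{a,y}$ and $Q\varphi_{a,y}=0$.

\section{Efficiency}\label{sec:efficiency}

\subsection{Preliminaries}

For a bounded function $s$ with $Qs=0$, the submodel $dQ_t=e^{ts}dQ/Q(e^{ts})$ has score $s$ at $t=0$. These scores are dense among the mean-zero functions in $L_2(Q)$, so they generate the whole nonparametric tangent space. The efficient influence function of a parameter $\theta$ is the mean-zero $\varphi\in L_2(Q)$ for which
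\[
\frac{d}{dt}\theta(Q_t)\Big|_{t=0}=\E[\varphi s]\quad\text{for all such }s.
\]
The efficiency bound is $\var(\varphi)$, the supremum of the Cram\'er--Rao bounds $(\E[\varphi s])^2/\E[s^2]$ \citep[Section 25.3]{vdv}. We choose these submodels because they add $ts$ to $\log q$, apart from a normalization that $\Delta_a$ removes.

\subsection{Efficiency theory for $\gamma$}

To state the bound, let $W:=W_1-W_0$ and
\begin{gather*}
\Psi(X,Y):=\frac{\rho_Y}{\omega_Y}(\ell_1-\ell_0),\qquad
\Psi^*(Y):=\frac{\rho_Y}{\omega_Y}(\psi_{1,Y}-\psi_{0,Y}),\\
r(X):=\sum_{y=0}^1\frac{\rho_y\eta_y(X)}{\omega_y}
=\frac{\rho-\omega}{\omega(1-\omega)}\,\eta(X)+\frac{1-\rho}{1-\omega}.
\end{gather*}

\begin{theorem}[Coston and Kennedy, Theorem 5.2]\label{thm:bound}
Suppose $\E[1/q(X,a,k)]<\infty$ for all four cells. The efficient influence functions of $\psi_{a,y}$ and $\gamma$ are $\varphi_{a,y}$ and $\gamma(\Psi-\Psi^*+rW)$. The efficiency bound for $\gamma$ is
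\begin{equation}\label{eq:bound}
\sigma^2=\gamma^2\Bigg\{\var(\Psi)+\var(\Psi^*)-2\,\cov(\Psi,\Psi^*)
+\E\Bigg[r^2\sum_{a=0}^1\frac{1}{\pi_a\mu_a(1-\mu_a)}\Bigg]\Bigg\}.
\end{equation}
\end{theorem}

Since $r$ lies between $\rho_0/\omega_0$ and $\rho_1/\omega_1$, the hypothesis says only that the last term of \eqref{eq:bound} is finite.

\begin{proof}
By \eqref{eq:table}, $W_a^2\le W^2=q(Z)^{-2}$, and so
\begin{equation}\label{eq:woolf}
\E[W^2\mid X]=\sum_{a,k}\frac{1}{q(X,a,k)}=\sum_a\frac{1}{\pi_a\mu_a(1-\mu_a)}.
\end{equation}
Together with $(\log q)^2\le4/q$, this shows that $W_a$, $\ell_a$, and $\varphi_{a,y}$ are square integrable.

The table of $Q_t$ is $qe^{ts}$ divided by a function of $x$ alone. Its log odds are therefore exactly $\ell_a+t\Delta_as$, and
\[
\psi_{a,y}(Q_t)-\psi_{a,y}
=\frac{\E\big[I_ye^{ts}(\ell_a-\psi_{a,y}+t\Delta_as)\big]}{\E[I_ye^{ts}]}.
\]
The numerator vanishes at $t=0$. By dominated convergence and \eqref{eq:key} with $f=s$, the derivative at zero is
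\[
\frac{\E[I_y(\ell_a-\psi_{a,y})s]+\E[\eta_y\Delta_as]}{\omega_y}=\E[\varphi_{a,y}s].
\]
The chain rule now gives $\gamma\sum_y\rho_y(\varphi_{1,y}-\varphi_{0,y})=\gamma(\Psi-\Psi^*+rW)$ as the influence function of $\gamma$.

Finally, $f=r(\Psi-\Psi^*)$ does not depend on $A$, so $\E[Wf\mid X]=\Delta_1f-\Delta_0f=0$. The mean-zero variable $rW$ is thus uncorrelated with $\Psi-\Psi^*$. Adding their variances and using \eqref{eq:woolf} gives \eqref{eq:bound}.
\end{proof}

\section{Estimation}\label{sec:estimation}

We turn to the main theorem. Let $\hat\ell_a$, $\hat W_a$, and $\hat\phi_{a,y}$ result from substituting estimates $\hat\mu_a,\hat\pi_a,\hat\eta,\hat\omega$ into the definitions of $\ell_a$, $W_a$, and $\phi_{a,y}$. The three fitted functions need not be compatible with any one distribution. As in the original proof, $\hat\omega=Q_nY$ is the observed case fraction; Remark~\ref{rem:omega} covers other choices.

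\begin{theorem}[Coston and Kennedy, Theorem 6.1]\label{thm:main}
Fix $a,y\in\{0,1\}$ and let $\hat\psi_{a,y}:=Q_n\hat\phi_{a,y}$. Suppose that, for some $\epsilon\in(0,1)$:
\begin{enumerate}
\item \emph{Convergence:} $\norm{\hat\phi_{a,y}-\phi_{a,y}}=o_P(1)$.
\item \emph{Sample splitting:} $\hat\mu_a,\hat\pi_a,\hat\eta$ are fitted on training data independent of $Z_1,\dots,Z_n$.
\item \emph{Strong overlap:} $\pi_a$ and $\hat\pi_a$ exceed $\epsilon$ almost surely.
\item \emph{Outcome variance:} $\mu_a(1-\mu_a)$ and $\hat\mu_a(1-\hat\mu_a)$ exceed $\epsilon$ almost surely.
\item \emph{Outcome base rate:} $\epsilon<\omega<1-\epsilon$.
\end{enumerate}
Then
\begin{equation}\label{eq:main}
\hat\psi_{a,y}-\psi_{a,y}
=(Q_n-Q)\Big(\phi_{a,y}-\frac{I_y\psi_{a,y}}{\omega_y}\Big)+O_P(R_n)+o_P(n^{-1/2}),
\end{equation}
where
\[
R_n:=\norm{\hat\mu_a-\mu_a}\big(\norm{\hat\eta-\eta}+\norm{\hat\pi_a-\pi_a}+\norm{\hat\mu_a-\mu_a}\big).
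\]
\end{theorem}

The original statement also bounds $\hat\omega$ away from zero and one, and includes $|\hat\omega-\omega|^2$ in the remainder. We need neither, because we clear the denominator $\hat\omega_y$ at the start.

\begin{proof}
Let
\[
g:=\hat\omega_y\hat\phi_{a,y}-\omega_y\phi_{a,y}
=I_y(\hat\ell_a-\ell_a)+\hat\eta_y\hat W_a-\eta_yW_a.
\]
This function does not involve $\hat\omega$, so it is fixed given the training data. Since $\hat\omega_y=Q_nI_y$, we have the exact identity
\begin{equation}\label{eq:exact}
\hat\omega_y(\hat\psi_{a,y}-\psi_{a,y})=\omega_yQ_n\varphi_{a,y}+Q_ng.
\end{equation}

\emph{Bias.} Let $\hat q$ be the fitted row $a$, with entries $\hat\pi_a\hat\mu_a$ and $\hat\pi_a(1-\hat\mu_a)$. On this row put $u:=q/\hat q$ and $u_k:=u(X,a,k)$. The algebraic identities \eqref{eq:table} also hold with hats, so $\hat W_a=uW_a$ and $\ell_a-\hat\ell_a=\Delta_a\log u$. By \eqref{eq:key},
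\begin{equation}\label{eq:integral}
\E[g\mid X]=\hat\eta_y\,\Delta_au-\eta_y\,\Delta_a\log u
=\int_{u_0}^{u_1}\Big(\hat\eta_y-\frac{\eta_y}{v}\Big)\,dv.
\end{equation}
The interval of integration has length
\[
|u_1-u_0|=\frac{\pi_a|\hat\mu_a-\mu_a|}{\hat\pi_a\hat\mu_a(1-\hat\mu_a)}
\le\epsilon^{-2}|\hat\mu_a-\mu_a|.
\]
On this interval $1/v$ lies between the two values of $\hat q/q$. Both entries of row $a$ of $q$ exceed $\epsilon^2$, so
\[
\Big|\hat\eta_y-\frac{\eta_y}{v}\Big|
\le|\hat\eta-\eta|+\max_k\frac{|\hat q-q|}{q}(X,a,k)
\le|\hat\eta-\eta|+\epsilon^{-2}\big(|\hat\pi_a-\pi_a|+|\hat\mu_a-\mu_a|\big).
\]
Multiplying the two bounds and applying Cauchy--Schwarz gives
\begin{equation}\label{eq:bias}
|Qg|\le\epsilon^{-4}R_n.
\end{equation}

\emph{Sampling error.} Given the training data, the second moment of $Q_ng$ is at most $(Qg)^2+\norm{g}^2/n$, and
\[
\norm{g}\le\norm{\hat\phi_{a,y}-\phi_{a,y}}+|\hat\omega-\omega|\,\norm{\phi_{a,y}}=o_P(1).
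\]
Markov's inequality, applied conditionally, yields $Q_ng=O_P(R_n)+o_P(n^{-1/2})$. Now divide \eqref{eq:exact} by $\hat\omega_y=\omega_y+o_P(1)$. As $\varphi_{a,y}$ is bounded with mean zero, $Q_n\varphi_{a,y}=(Q_n-Q)\varphi_{a,y}=O_P(n^{-1/2})$, and \eqref{eq:main} follows.
\end{proof}

\begin{remark}[The choice of $\hat\omega$]\label{rem:omega}
The statement in \citet{ck} does not define $\hat\omega$, but its proof uses $\hat\omega_y-\omega_y=(Q_n-Q)I_y$. With any other consistent $\hat\omega\in(0,1)$, the right side of \eqref{eq:exact} gains the term $\psi_{a,y}(Q_nI_y-\hat\omega_y)$ and nothing else changes. Hence \eqref{eq:main} holds after adding $\psi_{a,y}(Q_nI_y-\hat\omega_y)/\hat\omega_y$. This term cannot be omitted in general: if all estimates equal their true values and $\psi_{a,y}\ne0$, it has exact order $n^{-1/2}$ while $R_n=0$.

Under cross-fitting with a fixed number of folds and the full-sample case fraction, no extra term arises. Identity \eqref{eq:exact} then holds for the full sample, with $Q_ng$ replaced by a weighted average of fold means, each bounded as above.
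\end{remark}

\subsection{Estimation of $\gamma$}

The geometric odds ratio is estimated by $\hat\gamma:=\exp\big(\sum_y\rho_y(\hat\psi_{1,y}-\hat\psi_{0,y})\big)$.

\begin{corollary}[Coston and Kennedy, Corollaries 6.1 and 6.2]
In the setting of Theorem~\ref{thm:main}, suppose that $\norm{\hat\mu_a-\mu_a}=o_P(n^{-1/4})$ and $\norm{\hat\pi_a-\pi_a}+\norm{\hat\eta-\eta}=O_P(n^{-1/4})$. Then
\[
\sqrt n(\hat\psi_{a,y}-\psi_{a,y})\rightsquigarrow\mathcal N\big(0,\var(\varphi_{a,y})\big).
\]
If the conditions hold for all four pairs $(a,y)$, then $\sqrt n(\hat\gamma-\gamma)\rightsquigarrow\mathcal N(0,\sigma^2)$, with $\sigma^2$ the efficiency bound \eqref{eq:bound}.
\end{corollary}

\begin{proof}
The rates give $R_n=o_P(n^{-1/2})$, so $\hat\psi_{a,y}-\psi_{a,y}=Q_n\varphi_{a,y}+o_P(n^{-1/2})$. Combining the four expansions gives $\log\hat\gamma-\log\gamma=Q_n(\Psi-\Psi^*+rW)+o_P(n^{-1/2})$. The claims follow from the central limit theorem and the delta method.
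\end{proof}

\section{Conclusion}

The estimation theory of the geometric odds ratio follows from the identity $\E[W_af\mid X]=\Delta_af$. Taking $f$ to be a score produces the influence function, and taking $f$ free of the treatment splits its variance. Taking $f=q/\hat q$ writes the bias as the integral \eqref{eq:integral}. That formula also explains the shape of the remainder: the length of the interval is proportional to the outcome regression error, which is why this error appears in every term.

\section{Appendix}

The proofs above do not use this appendix. It shows that the intermediate results of \citet{ck}, which we bypassed, follow from the same reasoning. We fix $(a,y)$ and drop these subscripts from $\psi$ and $\varphi$. The symbol $\lesssim$ hides a constant that depends only on $\epsilon$ and, in the last part, on the function $h$.

\subsection{Von Mises expansions}

Let $Q$ and $\bar Q$ both obey the bounds in Conditions 3--5, with versions of the nuisance functions that obey them everywhere. Inequality \eqref{eq:bias} is deterministic, so we may use the nuisance functions of $\bar Q$ as the estimates in $g$ and $R_n$. From \eqref{eq:phi},
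\begin{equation}\label{eq:vm}
\bar\omega_yQ\bar\varphi=\omega_y(\psi-\bar\psi)+Qg.
\end{equation}
Since $\bar Q\bar\varphi=0$, this rearranges to
\[
\psi=\bar\psi+(Q-\bar Q)\bar\varphi
+\frac{\bar\omega_y-\omega_y}{\bar\omega_y}(\psi-\bar\psi)-\frac{Qg}{\bar\omega_y}.
\]
The last two terms are second order, as in their Lemma 5.1. When the bounds hold for both rows, a linear combination gives the expansion of the bounded quantity $d=\log\gamma-\log\bar\gamma$. Substituting it into $\gamma=\bar\gamma\{1+d+O(d^2)\}$ gives the expansion in their Theorem 5.1.

\subsection{Other submodels}

Let $Q_t$ be any path that obeys the same bounds and is differentiable in quadratic mean at $Q$, with score $s$. We check that the derivative of $\psi$ is again $\E[\varphi s]$. Applying \eqref{eq:vm} with $(Q_t,Q)$ in place of $(Q,\bar Q)$ gives
\[
\omega_{y,t}(\psi_t-\psi)=\omega_yQ_t\varphi-Q_tg_t.
\]
Here $\omega_{y,t}\to\omega_y$, and $Q_t\varphi=t\,\E[\varphi s]+o(t)$ because $\varphi$ is bounded with mean zero. It remains to show that $Q_tg_t=O(t^2)$.

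Write the joint densities as $p=mq$ and $p_t=m_tq_t$, where $m$ and $m_t$ are densities of $X$ with respect to a common measure. Let $|\cdot|$ be the Euclidean norm over the four cells, so that $|\sqrt q|=1$ and $|\sqrt p|=\sqrt m$. Then
\[
\sqrt{m_t}\,|q_t-q|\le2\sqrt{m_t}\,|\sqrt{q_t}-\sqrt q|
\le2|\sqrt{p_t}-\sqrt p|+2|\sqrt{m_t}-\sqrt m|
\le4|\sqrt{p_t}-\sqrt p|.
\]
Under the bounds, $\mu_a$, $\pi_a$, and $\eta$ are Lipschitz functions of the table. Hence \eqref{eq:bias} gives
\[
|Q_tg_t|\lesssim\int m_t|q_t-q|^2\le16\int|\sqrt{p_t}-\sqrt p|^2=O(t^2).
\]

\subsection{Other functions of the regression}

Theorem 9.1 of \citet{ck} replaces the logit by a function $h$ on $[0,1]$ with bounded second derivative. In that case $\ell_a=h(\mu_a)$ and $W_a=h'(\mu_a)\Ind{A=a}(Y-\mu_a)/\pi_a$. The bias is still a single integral:
\[
\E[g\mid X]=\int_{\mu_a}^{\hat\mu_a}\Big(\eta_yh'(v)-\hat\eta_yh'(\hat\mu_a)\frac{\pi_a}{\hat\pi_a}\Big)\,dv.
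\]
Since $h'$ is bounded and Lipschitz and $\hat\pi_a>\epsilon$, the absolute value of the integrand is $\lesssim|\hat\eta-\eta|+|\hat\pi_a-\pi_a|+|\hat\mu_a-\mu_a|$. Thus $|Qg|\lesssim R_n$, and the rest of the proof of Theorem~\ref{thm:main} applies without Condition 4.

\end{document}
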